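# Frozen Targets Remove the Bootstrapping Penalty with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent transitions are needed to improve on temporal difference (TD) learning with misspecified linear features. The squared error of the TD fixed point is at most $1/(1-\gamma^2)$ times that of the best approximation. With $S$ states, this factor was known to be unavoidable, up to a constant, for about $\sqrt S$ samples or fewer, and its optimal value between $\sqrt S$ and $S$ samples was open. We prove that the threshold is $S/\log S$. Below it, no estimator improves the factor at all. Above it, the factor drops to one, although almost every state may be unseen. The estimator is over-parameterized TD with a target network, run on fresh minibatches with Chebyshev learning rates. If the sampling distribution is known, the optimal factor is instead a staircase, equal to $1/(1-\gamma^{2k})$ between $S^{1-1/k}$ and $S^{1-1/(k+1)}$ samples. We also obtain the minimax error of tabular off-policy evaluation with fewer samples than states.

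## 1 Introduction

Offline value prediction asks for the expected discounted return of a policy, given a fixed collection of logged transitions. There are usually more states than transitions, so the value function is approximated in the span of a few features. That span rarely contains it, and the natural goal is an error comparable to the distance between the two.

Temporal difference (TD) learning meets this goal only up to a factor that grows with the horizon. On-policy, the squared error of its fixed point is bounded by $1/(1-\gamma^2)$ times the squared distance (Tsitsiklis and Van Roy 1997, 1999). Multi-step returns remove the factor, but they require trajectories. Mou et al. (2023) asked whether, for independent transitions, the factor is a defect of TD or a limit of the data. With $n$ transitions and $S$ states, they showed that it is unavoidable up to a constant when $S$ is at least of order $n^2$. When $n\gg S$, a table is consistent and the factor disappears. For the range in between, they gave a weaker lower bound for abstract linear equations, and the optimal factor remained undetermined. In this range many states repeat in the dataset, yet most never appear.

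Over-parameterization suggests how to use the repetitions. Che et al. (2024) showed that, in an over-parameterized model, gradient steps against a frozen target approach an exact Bellman backup regardless of the data distribution. In their proof, that distribution enters only through a matrix polynomial that the inner loop drives to zero. We use this fact statistically. A polynomial in an unknown distribution can be evaluated without bias by giving each factor its own minibatch. The inner loop can therefore divide by state probabilities that are far too small to estimate.

Our main result, in Section 3, locates the threshold for policy evaluation. The optimal factor is exactly $1/(1-\gamma^2)$ when $n\ll S/\log S$, and exactly one when $S/\log S\ll n\ll S$. Thus *one-step TD has the best possible worst-case factor up to $S/\log S$ samples, and is suboptimal beyond that point.*

The answer changes when the sampling distribution is given to the learner. Section 4 shows that improvement then starts at $\sqrt S$ samples and proceeds in steps. Each step has exactly the factor of $k$-step TD, even though no trajectory is observed.

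Finally, Section 5 turns to off-policy evaluation without features. For a fixed discount, coverage coefficient $C$ and $n\le S\log S$, the minimax error is of order $\min\{1,CS/(n\log S)\}$.

## 2 Background

**Notation.** Absolute values and inequalities between vectors are entrywise. For a distribution $\mu$, let $\|f\|_\mu^2=\sum_s\mu(s)f(s)^2$. Limits are taken as $S\to\infty$ along a sequence $n=n(S)$, and $a\ll b$ means $a/b\to0$. Total variation distance is denoted by $\mathrm{TV}$.

**Markov Reward Process.** The process has at most $S$ states, a transition matrix $P$, rewards in $[-1,1]$ with mean vector $r$, and a fixed discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The Bellman operator is $\mathcal Tf=r+\gamma Pf$. Its fixed point is the value function $v$, which satisfies $\|v\|_\infty\le H$.

**Offline Value Prediction.** The learner receives $n$ independent transitions $(s_i,r_i,s_i')$ with $s_i\sim\mu$, and it sees the identities of the states. The data are *on-policy* if $\mu^\top P=\mu^\top$. A vector $g$ is *$C$-covered* if

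$$|g|^\top P^t\le C\mu^\top\qquad\text{for all }t\ge0.$$

For an initial distribution, this is the usual concentrability condition.

**Linear Function Approximation.** The learner is given features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|_2\le1$, which form the rows of $\Phi$. Let $D=\mathrm{diag}(\mu)$ and $\Sigma=\Phi^\top D\Phi$. The approximation error is

$$\mathcal E=\min_\theta\|\Phi\theta-v\|_\mu^2 .$$

Let $\mathcal M(S,\lambda)$ be the class of on-policy instances with $\Sigma\succeq\lambda I$. In this class $d\le1/\lambda$.

**Approximation Factor.** A number $\alpha\ge0$ is *achievable* along $n(S)$ if, for every $\lambda>0$, there are estimators $\hat v$ with

$$\mathbb E\|\hat v-v\|_\mu^2\le\alpha\,\mathcal E+o(1)\qquad\text{uniformly over }\mathcal M(S,\lambda).$$

The estimate need not lie in the span of the features. We write $\alpha^*$ for the infimum of the achievable numbers, and $\alpha^*_{\mathrm{known}}$ for the same quantity when the learner is also given $\mu$.

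## 3 Target TD with Fewer Samples than States

We first recall what under-parameterized TD achieves. We then introduce the estimator and determine $\alpha^*$. All proofs are in the appendix.

### 3.1 Under-parameterized TD Learning

The $k$-step TD fixed point $\theta_k$ solves

$$\Sigma\theta=\Phi^\top D\,\mathcal T^k(\Phi\theta).\tag{1}$$

The following bound is classical (Tsitsiklis and Van Roy 1997, 1999).

**Proposition 3.1.** *On $\mathcal M(S,\lambda)$, equation (1) has a unique solution, and $\|\Phi\theta_k-v\|_\mu^2\le\mathcal E/(1-\gamma^{2k})$.*

For $k=1$, the coefficients of (1) are expectations over one transition, and least-squares TD (LSTD) estimates them by sample means. For $k\ge2$, transitions must be joined at shared states. A state $s$ serves as a junction at a rate proportional to $\mu(s)^2$, whereas its correct weight is $\mu(s)$. Each junction must therefore be divided by a probability that may be much smaller than $1/n$.

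### 3.2 Minibatch Over-parameterized Target TD

Consider predictions $u=\Psi w$, where $\Psi$ has independent rows, and a frozen target $\bar u$. By the calculation of Che et al. (2024), $m$ expected steps of over-parameterized target TD (OTTD) multiply the residual $\mathcal T\bar u-u$ by $(I-\eta\Psi\Psi^\top D)^m$. We take $\Psi=\mathrm{diag}(z)^{-1/2}$ for a positive vector $z$ and let the learning rate vary.

*Minibatch OTTD* takes an initial target $u_K=f$, window sizes $m_{K-1},\dots,m_0$ and a batch size $b$. For $t=K-1,\dots,0$, it freezes the target at $u_{t+1}$ and resets the student $u$ to zero. For $j=1,\dots,m_t$, it takes $b$ unused transitions and updates all states simultaneously:

$$u(s)\leftarrow u(s)+\frac{\eta_{m_t,j}}{b\,z(s)}\sum_{i=1}^b\mathbf 1[s_i=s]\big(r_i+\gamma u_{t+1}(s_i')-u(s_i)\big).\tag{2}$$

At the end of the window it sets $u_t=u$. The learning rates and their residual polynomial are

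$$\eta_{m,j}=\frac1{\sin^2\!\big(j\pi/(m+1)\big)},\qquad R_m(x)=\prod_{j=1}^m(1-\eta_{m,j}x).$$

Only visited states are stored, so the run uses $O(n)$ table operations.

**Proposition 3.2.** *Let $T=\sum_tm_t\ge1$ and $\|f\|_\infty\le1$. Suppose that the following conditions hold:*

- *for some $\kappa\ge1$, every state has $z(s)\ge\mu(s)$ and $b\,z(s)\ge1/\kappa$;*
- *the vector $g$ is $C$-covered.*

*Then the output of minibatch OTTD satisfies*

$$\big|g^\top(\mathbb Eu_0-\mathcal T^Kf)\big|\le CH\sum_{t<K}\gamma^t\sum_s\mu(s)\,R_{m_t}\!\Big(\frac{\mu(s)}{z(s)}\Big),\tag{3}$$

$$\mathrm{Var}(g^\top u_0)\le\frac{C^2\,24^{2T}\kappa^{T-1}}b,\qquad\max_s\mathbb E\,u_0(s)^2\le24^{2T}\kappa^T.\tag{4}$$

The individual entries of $u_0$ are not accurate. Most are zero and a few may be very large. Averaging against $g$ divides the variance by the batch size, which leaves room for order $\log n$ steps when $\kappa=1$.

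### 3.3 Value Prediction Error Bound

Split the data into three parts of size $n_0=\lfloor n/3\rfloor$. Let $N_0(s)$ count the transitions from $s$ in the first part, and put $\beta=\gamma^{1/3}$. Run minibatch OTTD on the second part with $f=0$ and

$$z(s)=\frac{2N_0(s)+16\log n}{n_0},\qquad b=\Big\lfloor\frac{n_0}{\log n}\Big\rfloor,\qquad m_t=\Big\lfloor\frac{(1-\beta)\beta^t\log n}{13}\Big\rfloor,\tag{5}$$

where $K$ is the first index with $m_K=0$.

**Theorem 3.3.** *Let $n\ge9$. With probability at least $1-1/n$ over the first part, every $C$-covered vector $g$ satisfies*

$$\Big(\mathbb E\big(g^\top u_0-g^\top v\big)^2\Big)^{1/2}\le c\,CH^4\Big(\frac S{n\log n}+\frac1{\log^2n}\Big).$$

*Here the expectation is over the second part, and $c$ is a universal constant.*

The learning rates supply the logarithmic gain. They give $xR_m(x)\le(m+1)^{-2}$ on $[0,1]$. A unit learning rate gives only order $1/m$, which would leave a bias bound of order $S/n$.

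### 3.4 The Optimal Approximation Factor

To estimate the whole value function, regress $u_0(s_i)$ on $\phi(s_i)$ by least squares over the third part, and clip the predictions to $[-H,H]$.

**Theorem 3.4.** *For every $\gamma\in(0,1)$,*

$$\alpha^*=\begin{cases}\dfrac1{1-\gamma^2}&\text{if }\;1\ll n\ll S/\log S,\\[2mm]1&\text{if }\;S/\log S\ll n\ll S.\end{cases}$$

*LSTD achieves the first value, and minibatch OTTD followed by regression achieves the second.*

The first lower bound uses one feature and many copies of a small deterministic process. A single transition from a copy says nothing about the sign of its rewards, but two transitions can. We reverse the rewards on a few copies that are sampled more often. These copies have vanishing total mass, yet they cancel the evidence from all repeated visits.

**Remark 3.5.** The upper bound with factor one also holds off-policy, provided $\mu$ is $C$-covered for a fixed $C$. The lower bounds do not depend on slow mixing, as shown in A.7.

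## 4 Learning with a Known State Distribution

When $\mu$ is known, a window of one step with $z\approx\mu$ gives a nearly unbiased backup. We run $k$ such windows from each of the targets $0,\Phi e_1,\dots,\Phi e_d$. This estimates the affine map on the right of (1), and we solve the estimated equation. The variance in (4) is then roughly $S^{k-1}/n^k$. The next result shows that the largest $k$ for which this vanishes is optimal.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and an integer $k\ge1$. If $S^{1-1/k}\ll n\ll S^{1-1/(k+1)}$, then*

$$\alpha^*_{\mathrm{known}}=\frac1{1-\gamma^{2k}}.$$

*The lower bound holds with one feature and uniform $\mu$.*

For example, $n=S^{0.7}$ transitions give the factor of three-step TD if $\mu$ is known, and only that of one-step TD otherwise. Knowing $\mu$ approximately is not enough. The distributions in the first lower bound of Theorem 3.4 approach the uniform distribution in total variation.

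## 5 Off-policy Evaluation without Features

A target policy $\pi$ in a Markov decision process induces a Markov reward process on state-action pairs. A logged transition becomes a transition of this process after drawing $a'\sim\pi(\cdot\mid s')$. We therefore let $S$ count state-action pairs, and we require no knowledge of the behaviour policy.

The learner is given an initial distribution $\nu$ and must estimate $\nu^\top v$. Let $\mathfrak R(n,S,C)$ be the minimax root mean squared error over instances in which $\nu$ is $C$-covered and $\mu$ is unknown.

**Theorem 5.1.** *There are universal constants $c_1,c_2,S_0>0$ such that, for $S\ge S_0$, $C\ge2$ and $1\le n\le S\log S$,*

$$c_1\gamma\,\min\Big\{1,\frac{CS}{n\log S}\Big\}\le\mathfrak R(n,S,C)\le c_2H^4\min\Big\{1,\frac{CS}{n\log S}\Big\}.$$

In this range, for fixed $\gamma$ and $C$, consistent evaluation is possible exactly when $n\gg S/\log S$. No realizability assumption is involved.

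## 6 Related Work

Yu and Bertsekas (2010) refined the classical TD bound to an instance-dependent factor. The closest work to ours is Mou et al. (2023), who study the optimality of that factor for projected linear equations. Their sharp lower bound, and their lower bound for Markov reward processes, need ambient dimension of order $n^2$. Their bound for smaller dimensions loses a factor that grows as the dimension approaches $n$. Their results are instance-dependent, whereas ours are worst-case over instances. Amortila et al. (2023) study optimal factors with unlimited data, both with and without access to state identities. Our results give the sample size at which those identities start to help.

The mechanism behind our estimator comes from Che et al. (2024), whose error bounds depend on the smallest visit count. Wu et al. (2025) also interpret the target window as a preconditioner. Recent analyses study its effect on stability (Lee 2026) and on tabular convergence rates (Weissmann et al. 2026). Chebyshev learning rates go back to Young (1953).

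Thresholds at $S/\log S$ are familiar from the estimation of entropy and support size (Valiant and Valiant 2011; Jiao et al. 2015; Wu and Yang 2019). We borrow polynomial approximation and its dual, moment matching, from that literature. The masking of collisions by a few frequent elements appears in Raskhodnikova et al. (2009). Ma et al. (2022) use a Chebyshev estimator for off-policy evaluation in bandits, and Zeng et al. (2024) prove a lower bound of order $S/(n\log n)$ for treatment effects. Those problems have one decision stage. Here the distribution must be inverted at every backup, and each inversion acts on the noisy output of the previous one. Products of independent sample operators, and the exponents $1-1/k$, appear for linear regression in Kong and Valiant (2018).

Hiding latent states among many observed ones is a standard device in offline lower bounds (Foster et al. 2022; Jia et al. 2024), and we use it as well. Tkachuk et al. (2024) establish a different advantage of trajectories over independent transitions, under realizability of all policies.

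## 7 Conclusion

The approximation factor of TD is a limit of the data up to $S/\log S$ independent transitions. Beyond that point, a frozen target and one parameter per visited state remove it. With a known sampling distribution, the optimal factor passes through the values of $k$-step TD.

We have not determined the factor at the thresholds themselves, or the optimal power of $H$ in Theorem 5.1. The constants in (5) are large, and we make no claim about performance at practical sample sizes.

## A Appendix

### A.1 Bias and Variance of Minibatch OTTD

**Lemma A.1.** *For $m\ge0$ and $x\in[0,1]$, we have $0\le R_m(x)\le1$ and $xR_m(x)\le(m+1)^{-2}$. Moreover, $\prod_j\eta_{m,j}\le4^m$.*

*Proof.* Put $x=\sin^2\vartheta$, and let $\mathsf C_{m+1}$ be the Chebyshev polynomial of the first kind. Then

$$\Big(\frac{\sin(m+1)\vartheta}{(m+1)\sin\vartheta}\Big)^2=\frac{1-\mathsf C_{m+1}(1-2x)}{2(m+1)^2x}.$$

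The right side is a polynomial of degree $m$. It equals one at zero, and its leading coefficient has modulus $4^m/(m+1)^2$. It vanishes at the numbers $1/\eta_{m,j}$. Each of these that lies in $(0,1)$ is listed twice, and is at least a double zero because the polynomial is nonnegative on $[0,1]$. The number one is listed at most once. Hence the polynomial is $R_m$, and $\prod_j\eta_{m,j}=4^m/(m+1)^2$. The other claims follow from $|\sin(m+1)\vartheta|\le\min\{1,(m+1)|\sin\vartheta|\}$. ∎

**Proof of Proposition 3.2.** Let $X=\mathrm{diag}(\mu/z)$ and $E_t=R_{m_t}(X)$. Both matrices have diagonal entries in $[0,1]$.

*Bias.* Each batch is independent of the past, so the conditional mean of (2) is $u+\eta X(\mathcal Tu_{t+1}-u)$. The student starts at zero and $\mathcal T$ is affine, which gives

$$\mathbb Eu_t=(I-E_t)\,\mathcal T(\mathbb Eu_{t+1}).$$

Let $v_t=\mathcal T^{K-t}f$, so that $\|v_t\|_\infty\le H$. Then

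$$v_t-\mathbb Eu_t=E_tv_t+(I-E_t)\gamma P(v_{t+1}-\mathbb Eu_{t+1}).$$

Iterating gives $|v_0-\mathbb Eu_0|\le H\sum_{t<K}\gamma^tP^tE_t\mathbf 1$. Multiplying by $|g|^\top$ proves (3).

*Second moments.* Number all steps $1,\dots,T$ in the order of execution, with rates $\eta_1,\dots,\eta_T\ge1$. Let $B_i=\prod_{j\le i}(6\eta_j\sqrt\kappa)$. We claim that after step $i$, every entry of the student and of the target has second moment at most $B_i^2$. This holds for $i=0$, and copying and resetting preserve it.

At step $i$, condition on the starting states of the batch. Each TD error then has $L^2$ norm at most $3B_{i-1}$. The number $N$ of batch transitions from $s$ satisfies

$$\frac{\mathbb EN^2}{(b\,z(s))^2}\le\frac{b^2\mu(s)^2+b\mu(s)}{(b\,z(s))^2}\le1+\kappa.$$

By Minkowski's inequality, the new entry has $L^2$ norm at most $(1+3\eta_i\sqrt{2\kappa})B_{i-1}\le B_i$. This proves the claim. Since $\prod_i\eta_i\le4^T$, the second part of (4) follows.

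*Variance.* Reveal the batches in order. Suppose that step $i$ lies in window $t$ and produces the student $u^{(i)}$. The corresponding martingale increment of $g^\top u_0$ is $a_i^\top(u^{(i)}-\mathbb E[u^{(i)}\mid\text{past}])$, where

$$a_i^\top=g^\top\big[(I-E_0)\gamma P\big]\cdots\big[(I-E_{t-1})\gamma P\big]\prod_{j>i\text{ in window }t}(I-\eta_jX).$$

For $x\in[0,1]$ we have $|1-\eta_jx|\le\eta_j$. Hence $|a_i|\le C\mu\prod_{j>i}\eta_j$.

The increment is a centred average of $b$ conditionally independent terms $\eta_ia_i(s)\delta/z(s)$, where $\delta$ is the TD error of a transition from $s$. Its variance is at most

$$\frac{9C^2B_{i-1}^2}b\prod_{j\ge i}\eta_j^2\le\frac{9C^2\,16^T(36\kappa)^{i-1}}b.$$

Summing over $i$ proves the first part of (4). ∎

### A.2 Bound of Value Prediction Error

**Proof of Theorem 3.3.** The event $z(s)<\mu(s)$ requires both $n_0\mu(s)>16\log n$ and $N_0(s)<n_0\mu(s)/2$. Fewer than $n$ states satisfy the first condition. For each of them, the Chernoff bound gives the second a probability of at most $e^{-n_0\mu(s)/8}\le n^{-2}$. Thus $z\ge\mu$ with probability at least $1-1/n$. Condition on a first part for which this holds.

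By (5), $T\le(\log n)/13$. Hence the second part contains enough transitions, and $24^T\le n^{1/4}$. Also $b\,z(s)\ge1$, so we may take $\kappa=1$. By (4), the standard deviation of $g^\top u_0$ is $O(Cn^{-1/4}\sqrt{\log n})$, which is $O(C/\log^2n)$. If $T=0$, it is zero.

For the bias, Lemma A.1 gives $\sum_s\mu(s)R_m(\mu(s)/z(s))\le\|z\|_1/(m+1)^2$. In addition, $|g^\top(v-\mathcal T^K0)|\le CH\gamma^K$. Using $m_K=0$ and $\|z\|_1\ge1$ in (3),

$$|g^\top(\mathbb Eu_0-v)|\le CH\|z\|_1\sum_{t\le K}\frac{\gamma^t}{(m_t+1)^2}\le\frac{169\,CH\|z\|_1}{(1-\beta)^3\log^2n}.$$

The result follows from $1-\beta\ge(1-\gamma)/3$ and $\|z\|_1\le2+16S\log n/n_0$. ∎

### A.3 Achievable Factors

**Proof of Proposition 3.1.** By stationarity and Jensen's inequality, $\|Pf\|_\mu\le\|f\|_\mu$. The matrix $\Sigma-\gamma^k\Phi^\top DP^k\Phi$ of equation (1) therefore has symmetric part at least $(1-\gamma^k)\lambda I$, so the solution is unique. Let $\Pi$ be the orthogonal projection onto the features in $L^2(\mu)$. Since $\Phi\theta_k=\Pi\mathcal T^k\Phi\theta_k$,

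$$\|\Phi\theta_k-v\|_\mu^2=\mathcal E+\|\Pi(\mathcal T^k\Phi\theta_k-\mathcal T^kv)\|_\mu^2\le\mathcal E+\gamma^{2k}\|\Phi\theta_k-v\|_\mu^2.\qquad∎$$

Each estimator below solves an empirical version of a linear system with solution $\theta$, and returns zero if that version is singular. The dimension, coefficients and inverse of the true system are bounded in terms of $\lambda$ and $\gamma$. If the coefficients converge in probability, uniformly over instances, then so does the solution $\hat\theta$. The clipped prediction satisfies

$$\|\hat v-v\|_\mu\le\min\big\{2H,\ \|\Phi\theta-v\|_\mu+\|\hat\theta-\theta\|_2\big\}.$$

Hence $\mathbb E\|\hat v-v\|_\mu^2\le\|\Phi\theta-v\|_\mu^2+o(1)$. It remains to check the coefficients.

**Upper bounds in Theorem 3.4.** The coefficients of LSTD are means of bounded independent variables. They converge whenever $n\to\infty$, and Proposition 3.1 gives the factor $1/(1-\gamma^2)$.

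Now let $n\gg S/\log S$, so that $S/(n\log n)\to0$. The best approximation solves $\Sigma\theta=\Phi^\top Dv$, and the sample covariance of the third part converges to $\Sigma$. Each column of $D\Phi$ is bounded in absolute value by $\mu$, so it is $1$-covered. Theorem 3.3 then gives $\Phi^\top Du_0-\Phi^\top Dv\to0$ in probability. On the event $z\ge\mu$, inequality (4) also gives

$$\mathbb E\Big\|\frac1{n_0}\sum_i\phi(s_i)u_0(s_i)-\Phi^\top Du_0\Big\|_2^2\le\frac{\sqrt n}{n_0}\to0,$$

where the sum is over the third part. Thus the factor one is achievable. If $\mu$ is only $C$-covered, the columns of $D\Phi$ are $C$-covered and the same proof applies. ∎

**Upper bound in Theorem 4.1.** Take $K=k$, $m_t=1$, $b=\lfloor n/k\rfloor$ and $z(s)=\max\{\mu(s),\epsilon/S\}$. Then $R_1(x)=1-x$, and we may use $\kappa=\max\{1,S/(\epsilon b)\}$. Apply Proposition 3.2 with $f\in\{0,\Phi e_1,\dots,\Phi e_d\}$ and with $g$ a column of $D\Phi$. The runs may share their data.

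Only states with $\mu(s)<\epsilon/S$ contribute to (3), so the bias is at most $H^2\epsilon$. The variance is at most $24^{2k}\kappa^{k-1}/b$. Since $S^{k-1}/n^k\to0$, both vanish if $\epsilon\to0$ slowly enough. The coefficients of (1) therefore converge, and Proposition 3.1 gives the factor. ∎

### A.4 The Hard Process

Fix integers $\ell\ge k\ge1$ and put $q=k+\ell+1$. The *gadget* has $G=q2^q$ states $(x,i)$, where $x\in\{-1,1\}^{\mathbb Z_q}$ and $i\in\mathbb Z_q$. It moves deterministically from $(x,i)$ to $(x,i+1)$. For a sign $\sigma$, its reward and feature are

$$r(x,i)=\sigma x_i,\qquad\phi(x,i)=(1-\gamma)\sum_{j=k}^\ell\gamma^jx_{i+j}.$$

The uniform distribution is stationary, and under it $\mathbb E\phi^2\ge(1-\gamma)^2\gamma^{2k}$. The *type* of a directed path is the sequence of features on its vertices together with the rewards on its edges.

**Lemma A.2.**

1. *For every type $\tau$ with at most $k$ edges, the number $a_\tau$ of paths of that type does not depend on $\sigma$.*
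2. *Under the uniform distribution, the squared norm $V_0$ of the value function and the approximation error $A_0$ satisfy*

$$\frac{V_0}{A_0}=\frac{1-\gamma^{2q}}{(1-\gamma^{2k})(1+\gamma^{2\ell+2})}\;\longrightarrow\;\frac1{1-\gamma^{2k}}\qquad(\ell\to\infty).$$

*Proof.* On such a path starting from $(x,i)$, the rewards use only the bits $i,\dots,i+k-1$. The features use only the bits $i+k,\dots,i+k+\ell$. These sets are disjoint modulo $q$. Negating the first set is therefore a bijection on paths that keeps the features and reverses the rewards.

The value function is $\sigma(1-\gamma^q)^{-1}\sum_{j<q}\gamma^jx_{i+j}$. The bits are orthonormal, so projection onto $\phi$ keeps exactly the terms with $k\le j\le\ell$. Summing the geometric series gives the ratio. ∎

The lower bounds draw a random instance made of copies of the gadget, with a uniform global sign $\zeta$. We use three standard facts.

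First, we may assume that estimates lie in $[-H,H]$, since clipping cannot increase the error.

Second, we may give the learner a Poisson number of transitions with mean $\Lambda\ge2n$. It uses the first $n$ and outputs zero if there are fewer. By Chebyshev's inequality, the latter event has probability at most $4/\Lambda$.

Third, suppose that the data have laws $\mathbb P_\pm$ when a vector equals $\pm y$. For any Euclidean norm, the parallelogram identity gives

$$\tfrac12\mathbb E_+\|\hat y-y\|^2+\tfrac12\mathbb E_-\|\hat y+y\|^2\ge\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\|y\|^2.\tag{6}$$

### A.5 Lower Bound with an Unknown State Distribution

**Lemma A.3.** *Let $L\ge1$ be an integer, let $w_0>0$, and suppose that $\epsilon=24Lw_0<1$. There is a random pair $(w,\sigma)\in[w_0,L/12]\times\{-1,1\}$ with*

$$\mathbb Ew\le(1+\epsilon)w_0,\qquad\mathbb E\big[w\mathbf 1[\sigma=-1]\big]\le\epsilon w_0,$$

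*such that a variable $N$ that is conditionally Poisson with mean $w$ satisfies*

$$\sum_{t\ge2}\big|\Pr(N=t,\sigma=1)-\Pr(N=t,\sigma=-1)\big|\le2^{1-L}.$$

*Proof.* Put $M=L/12$. A. A. Markov's inequality states that a polynomial $h$ of degree at most $L$ satisfies $\max_{[0,M]}|h'|\le(2L^2/M)\max_{[0,M]}|h|$. If $h(0)=0$, it follows that $|h|\le\epsilon\max_{[0,M]}|h|$ on $[0,w_0]$. Since $\epsilon<1$, the maximum is attained in $[w_0,M]$, and so $|h(w_0)|\le\epsilon\max_{[w_0,M]}|h|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho=\rho^+-\rho^-$ on $[w_0,M]$, of total variation norm at most $\epsilon$, with

$$\int w^j\,d\rho=w_0^j\qquad(1\le j\le L).$$

Define

$$\Pr(dw,\sigma=1)=\frac{(\delta_{w_0}+\rho^-)(dw)}{Zw},\qquad\Pr(dw,\sigma=-1)=\frac{\rho^+(dw)}{Zw},$$

where $Z\ge1/w_0$ is the normalizing constant. The two bounds on expectations follow directly.

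The $t$-th difference equals $Z^{-1}\int e^{-w}\frac{w^{t-1}}{t!}\,d(\delta_{w_0}-\rho)$. Expand the exponential. For $t\ge2$ there is no constant term, so every term of degree at most $L$ integrates to zero. The sum of the absolute differences is at most

$$2w_0\sum_{t+j>L}\frac{M^{t+j-1}}{t!\,j!}\le2\sum_{i>L}\frac{(2M)^i}{i!}\le2\sum_{i>L}\Big(\frac{2eM}i\Big)^i\le2^{1-L}.\qquad∎$$

**The construction.** Use the gadget with $k=1$, and let $L=\lceil2\log_2S\rceil$. Take $J\le S/G$ public blocks of $G$ states, each with the same feature values as the gadget. Independently for each block $c$, draw a pair $(w_c,\sigma_c)$ from Lemma A.3 and a uniform feature-preserving bijection from the gadget to the block. Give that copy the reward sign $\zeta\sigma_c$. With $W=\sum_cw_c$, let $\mu$ equal $w_c/(GW)$ on block $c$. This distribution is stationary, and neither $\Phi$ nor $\Sigma$ depends on the draws.

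Give the learner a Poisson number of transitions with mean $W$. Equivalently, block $c$ independently supplies $N_c\sim\mathrm{Poisson}(w_c)$ transitions, and these are shuffled together.

**Lemma A.4.** *For any set of blocks, the laws of their data under $\zeta=1$ and $\zeta=-1$ are within total variation $2/S$.*

*Proof.* Let $Q_t^\pm$ be the law of $t$ transitions from one block with reward sign $\pm1$, averaged over the bijection. Clearly $Q_0^+=Q_0^-$. Given the type of one sampled edge, its endpoints are a uniform pair of distinct states with the stated features. Lemma A.2 therefore gives $Q_1^+=Q_1^-$. The difference between the two laws of one block is thus

$$\sum_{t\ge2}\big[\Pr(N=t,\sigma=1)-\Pr(N=t,\sigma=-1)\big](Q_t^+-Q_t^-).$$

By Lemma A.3, their distance is at most $2/S^2$. The blocks are independent given $\zeta$, and there are at most $S$ of them. ∎

**Lower bounds in Theorem 3.4.** Let $1\ll n\ll S/\log S$, and fix $\ell$. Take $J=\lfloor S/G\rfloor$ and $w_0=2n/J$. Then $W\ge2n$ and $\epsilon\to0$.

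The blocks with $\sigma_c=-1$ have expected $\mu$-mass at most $\epsilon$. Using the best coefficient for the sign $\zeta$ gives

$$\mathbb E\,\mathcal E\le A_0+4V_0\epsilon.$$

Let $\bar\mu$ be uniform on the $JG$ states. Since $\mu\ge(Jw_0/W)\bar\mu$, we have $\mathbb E\,\mathrm{TV}(\mu,\bar\mu)\le\epsilon$. Measuring the error under $\bar\mu$ therefore changes its expectation by $o(1)$.

Fix a block $c$. Condition on $w_c$, $\sigma_c$ and its bijection, and on the event $N_c=0$. This event has probability at least $1-2w_0\to1$. On the block, $v$ is $\zeta$ times a fixed vector of mean square $V_0$. All the data come from other blocks. By Lemma A.4 and (6), the conditional mean squared error on the block is at least $(1-2/S)V_0$.

Averaging over blocks gives $\mathbb E\|\hat v-v\|_\mu^2\ge V_0-o(1)$. Every achievable $\alpha$ therefore satisfies $\alpha A_0\ge V_0$. Letting $\ell\to\infty$ proves $\alpha^*\ge1/(1-\gamma^2)$.

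For any $n\ll S$, take $S$ absorbing states with uniform $\mu$ and $\phi\equiv1$. Assign each state a fixed reward drawn uniformly and independently from $\{-1,1\}$. Then $\mathcal E\le H^2$, while every unseen state has expected squared error at least $H^2$. The risk is at least $(1-n/S)H^2$, so $\alpha^*\ge1$. ∎

### A.6 Lower Bound with a Known State Distribution

Take $J$ copies of the gadget, all with sign $\zeta$, and let $\mu$ be uniform. Place their union on a public state set by one uniformly random feature-preserving bijection. The learner is not told which states share a copy. Constants in this subsection depend only on the gadget.

**Lemma A.5.** *Reveal each edge, with its reward, independently with probability $p\le1/(2G)$. The laws of the revealed graph under $\zeta=1$ and $\zeta=-1$ are within total variation $O(\sqrt p+Jp^{k+1})$.*

*Proof.* The components of the revealed graph are directed paths and cycles. Given their isomorphism types, including features and rewards, the graph is a uniform feature-preserving embedding of these components under either sign. It is enough to compare the vectors that count the components of each type.

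Call a path *short* if it has between one and $k$ edges. Call a copy *simple* if its revealed edges form exactly one short path. Call it *crowded* if it is neither empty nor simple. For a short type $\tau$ with $j$ edges, each copy satisfies

$$\Pr(\text{simple of type }\tau)=a_\tau p^j(1-p)^{G-j},$$

$$\mathbb E[\text{number of components of type }\tau]=a_\tau p^j(1-p)^2.$$

The second formula uses $q\ge k+2$, which makes the two edges adjacent to the path distinct. By Lemma A.2, neither quantity depends on $\zeta$. Hence the probability of being crowded does not depend on $\zeta$. The same holds for the expected number of type-$\tau$ components counted on the crowded event. That number is the difference of the two formulas, so it is $O(p^{j+1})$.

Couple the two experiments, independently across copies, so that the same copies are crowded. Let $Y^\pm$ count the components in crowded copies. A component that is not short contains $k+1$ consecutive revealed edges, so one occurs with probability $O(Jp^{k+1})$. For short $\tau$, the difference $Y^+_\tau-Y^-_\tau$ is a sum of $J$ independent centred variables, each with second moment $O(p^{j+1})$. Therefore

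$$\mathbb E|Y_\tau^+-Y_\tau^-|=O\big(\sqrt{Jp^{j+1}}\big).\tag{7}$$

Condition on the crowded copies and their contents. With probability $1-O(p)$, the number $J'$ of remaining copies is at least $J/2$. Their count vector $U$ has the same multinomial law under both signs. Its cell probabilities satisfy $\pi_\tau\ge p^j/2$ whenever $a_\tau>0$, and the empty cell has probability $\pi_0\ge1/2$. Let $U_0$ be the number of empty copies and $e_\tau$ the unit vector of type $\tau$. Taking the ratio of multinomial probabilities gives

$$\mathrm{TV}(U,U+e_\tau)=\mathbb E\Big(1-\frac{U_\tau}{J'\pi_\tau}\cdot\frac{J'\pi_0}{U_0+1}\Big)_+.$$

For $x\ge0$ and $y>0$, we have $(1-xy)_+\le|x-1|+|1/y-1|$. The binomial variance then gives

$$\mathrm{TV}(U,U+e_\tau)\le\frac1{\sqrt{J'\pi_\tau}}+\frac1{\sqrt{J'\pi_0}}+\frac1{J'\pi_0}=O\big((Jp^j)^{-1/2}\big).\tag{8}$$

When all components are short, the triangle inequality bounds the conditional distance between $U+Y^+$ and $U+Y^-$ by

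$$\sum_\tau|Y_\tau^+-Y_\tau^-|\,\mathrm{TV}(U,U+e_\tau).$$

The number of short types is bounded. By (7) and (8), the expectation of this sum on the event $J'\ge J/2$ is $O(\sqrt p)$. Adding the probabilities of the two excluded events proves the lemma. ∎

**Lower bound in Theorem 4.1.** Take $J=\lfloor S/G\rfloor$. Rewards and transitions are deterministic. A Poisson sample with mean $2n$ can therefore be simulated from the revealed graph with $p=1-e^{-2n/(JG)}$. The assumption $n\ll S^{k/(k+1)}$ gives $p\to0$ and $Jp^{k+1}\to0$.

Fix one copy. Condition on its placement and on its being empty, which has probability $1-o(1)$. The other $J-1$ copies are placed uniformly on the remaining states, so Lemma A.5 applies to them. By (6), the conditional mean squared error on the fixed copy is at least $(1-o(1))V_0$.

Averaging over copies gives a risk of at least $V_0-o(1)$, while $\mathcal E=A_0$. Thus $\alpha^*_{\mathrm{known}}\ge V_0/A_0$. Letting $\ell\to\infty$ finishes the proof. ∎

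### A.7 Ergodic Versions of the Lower Bounds

The gadget instances are reducible, but this is not essential. For fixed $\xi\in(0,1)$, build them for the discount $\gamma'=(1-\xi)\gamma$, and replace $P$ by

$$P'=(1-\xi)P+\xi\mathbf 1\mu^\top.$$

This chain is ergodic, has stationary distribution $\mu$, and mixes in $O(1/\xi)$ steps. Since $\mu^\top r=0$, its value function at discount $\gamma$ equals that of $P$ at discount $\gamma'$. One transition of $P'$ can be simulated from two transitions of $P$, using the starting state of the second as the restart. Both gadget lower bounds therefore hold for these chains with $\gamma'$ in place of $\gamma$. They approach the stated factors as $\xi\to0$.

### A.8 Proof for Off-policy Evaluation

**Proof of Theorem 5.1.** For the upper bound, output zero if $n<\sqrt S$. Otherwise, clip $\nu^\top u_0$ to $[-H,H]$ and apply Theorem 3.3. Its failure event adds at most $2H/\sqrt n$ to the error. For $\sqrt S\le n\le S\log S$, all terms are $O(CH^4S/(n\log S))$. The error is also at most $2H$.

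For the lower bound, use the construction of A.5 with $k=\ell=1$, so that $q=3$ and $G=24$. Take $J=\lfloor(S-1)/24\rfloor$ and $w_0=1/(2400L)$. Then $\epsilon=1/100$, and $Jw_0$ is of order $S/\log S$. Add an absorbing state $s_\circ$ with reward zero and weight $2n+2Jw_0$. Normalize all weights to obtain $\mu$, and draw a Poisson sample whose mean is the total weight. Transitions from $s_\circ$ carry no information about $\zeta$.

Let $\nu'$ be uniform on the block states with positive feature, which form a public set containing half of each block. Define

$$\omega=\frac{Jw_0}{2n+4Jw_0},\qquad h=\min\Big\{1,\frac{C\omega}2\Big\},\qquad\nu=h\nu'+(1-h)\delta_{s_\circ}.$$

Call an instance *good* if $W\le2Jw_0$ and at most $J/4$ blocks have $\sigma_c=-1$. Lemma A.3 gives $\mathbb E(W-Jw_0)\le\epsilon Jw_0$ and $\Pr(\sigma_c=-1)\le\epsilon$. By Markov's inequality, an instance is good with probability at least $1-5\epsilon$.

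In a good instance, $\mu(s_\circ)\ge1/2$, and $\mu\ge\omega\bar\mu$ on the blocks. Since $P$ permutes the block states, $(\nu')^\top P^t\le2\bar\mu^\top$ for all $t$. Hence $\nu$ is $C$-covered. Moreover,

$$\zeta\,\nu^\top v=\frac{h\gamma}{1-\gamma^3}\cdot\frac1J\sum_c\sigma_c\ge\frac{h\gamma}2.$$

By Lemma A.4, any estimate has the sign $\zeta$ with probability at most $1/2+1/S$. For large $S$, there is therefore probability at least $1/4$ that the instance is good, the sample has at least $n$ transitions, and the estimate does not have the sign $\zeta$. Some good instance then has root mean squared error at least $h\gamma/4$.

Finally, $\omega\ge\frac16\min\{1,Jw_0/n\}$ and $C\ge2$. Thus $h$ is at least a universal constant times $\min\{1,CS/(n\log S)\}$. ∎
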